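\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{The optimal size of GNNs generalizing bandlimited functions on Euclidean cubes, and a separation from NNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neuman, Wang and Xie showed that a ReLU Graph Neural Network (GNN) on a lattice of step $\tau$ can generalize a bandlimited function over $[-1,1]^d$ within error $\eps$ using $O(\ell^d)$ weights, layers and samples, where $\ell=\log\eps^{-1}$. We determine the optimal number of weights. For every $d\geq1$ and every lattice with $\tau\leq1/\ell$, it is of order
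\[
1+\Big(\frac{\ell}{\log\ell}\Big)^{d/2}\sqrt{\frac{\log\eps^{-1}}{\log\tau^{-1}}}.
\]
This is $(\ell/\log\ell)^{(d+1)/2}$ on the coarsest lattices, $(\ell/\log\ell)^{d/2}$ when $\tau\asymp\eps$, and a constant on sufficiently fine lattices. The upper bound uses one explicit convolution filter, and the lower bound holds for arbitrary filters. For $d\geq2$, feedforward ReLU Neural Networks (NNs) need at least a constant times $(\ell/\log\ell)^{d/2}\sqrt{\ell}$ weights for the same task, so GNNs are provably smaller on all of these lattices. For $\tau\leq\ell^{-2}$ we also find the trade-off between weights and layers. Our networks are built from $(1+o(1))(\ell/\log\ell)^d/d!$ samples, which is optimal including the constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Graph Neural Network (GNN) applies the same weights at every node of a graph and lets the nodes exchange information through linear filters. In a node-level task, it has to predict all labels from the labels of a few nodes. When the nodes sample a Euclidean domain and carry their coordinates as features, a feedforward Neural Network (NN) can be applied to the same task. It is then natural to ask how much the filters contribute.

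Neuman, Wang and Xie \cite{NWX} studied this question for bandlimited functions. Write $\ell=\log\eps^{-1}$. Their main result \cite[Theorems~3.4 and~3.5]{NWX} is a ReLU GNN with $O(\ell^d)$ weights and $O(\ell^d)$ layers, built from $O(\ell^d)$ samples, that predicts a bandlimited $f$ on a lattice in $[-1,1]^d$ with error $O(\eps\|f\|_2)$. They compare it with the ReLU NNs of Opschoor, Schwab and Zech \cite{OSZ}, which have $O(\ell^{d+1})$ weights. This is a comparison between two upper bounds. It leaves open how small a GNN can be, and whether some NN could do equally well. We answer both questions.

On the side of NNs, dimension-independent polynomial rates for bandlimited functions are given in \cite{MYD}, and exponential rates for analytic functions in \cite{EW,OSZ}. Lai, Sun and Wang \cite{LSW} recently extended the latter to adjustable width and depth. For functions of finite smoothness, the best rates come from bit extraction \cite{BMM,BHLM}, in which many digits are stored in a single weight. Yarotsky \cite{Y18} showed that this allows deep networks to use about the square root of the classical number of parameters; see \cite{YZ,Nag} for later developments. Faster rates are possible if the floor function is admitted as an activation \cite{SYZ}. With certain other activations, networks of fixed size are universal \cite{Y21}.

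For GNNs, Morris, Geerts, T\"onshoff and Grohe \cite{MGTG} proved VC dimension bounds with a factor logarithmic in the number of node colors, and showed by bit extraction that this factor is needed. The logarithm of the context length plays a similar role for transformers \cite{YSL}. These results concern the shattering of specially chosen inputs. In our problem the graph and its features are fixed, and the network must produce the values of a smooth function, to high precision, at all nodes of the cube at once.

With $\mu=\ell/\log\ell$ and $\tau$ the lattice step, our contributions are the following.
\begin{itemize}
\item We construct a ReLU GNN with $O\big(1+\mu^{d/2}\sqrt{\ell/\log\tau^{-1}}\big)$ weights and layers, and prove that no choice of filters gives fewer weights, up to a constant factor. We also determine the optimal number of weights when the depth is restricted.
\item For $d\geq2$ we prove that ReLU NNs need $\Omega(\mu^{d/2}\sqrt\ell)$ weights. To our knowledge this gives the first separation of GNNs from all ReLU NNs for this problem.
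\item If the sampled values themselves are to serve as weights, as in \cite{NWX}, we show that three layers and $(1+o(1))\mu^d/d!$ samples suffice, and that this many samples are necessary.
\end{itemize}

Several ingredients are borrowed. Storing digits in weights, and balancing storage against depth, follows \cite{BMM,Y18}. Encoding several numbers by one point of a dense winding on a torus appears in \cite{Y21}; we need a quantitative version with an optimal number of digits. The relation between equispaced Gaussians and polynomials is used in \cite{PD}. The lower bounds adapt the sign counting of \cite{War,GJ,BHLM} and the antipodal argument of \cite{DHM}. Optimal recovery of bandlimited functions on an interval is a classical subject \cite{Mel}, and our sample count comes from standard polynomial interpolation. The main new step is to divide the graph into groups of nodes that decode different coefficients of $f$ in parallel, all with the same weights, and then to recombine the coefficients with the same filter.

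We fix the model in \S\ref{sec:prelim} and state three theorems in \S\ref{sec:results}, together with their consequences and an outline of the argument. They are proved in \S\ref{sec:pfsamp}, \S\ref{sec:pflower} and \S\ref{sec:pfmain}. Limitations are discussed in \S\ref{sec:disc}, and two analytic lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

We fix a dimension $d\geq1$ and a bandwidth $\sigma>0$. We write $\N=\{0,1,\dots\}$ and $[m]=\{0,\dots,m-1\}$. The Euclidean norm of a vector is $\|x\|$, and $|\alpha|=\sum_i\alpha_i$ for a multi-index $\alpha$. The indicator of a set $S$ is $\chi_S$, and $\rho(t)=\max\{t,0\}$. Logarithms are natural.

Constants implied by $O$, $\lesssim$ and $\asymp$ depend only on $d$. The letter $C$ denotes a constant depending on $d$ and $\sigma$, which may change between occurrences. \emph{Throughout, $\eps$ is smaller than a threshold depending only on $d$ and $\sigma$}, and $o(1)$ refers to $\eps\to0$, uniformly in $\tau$. We set
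\begin{equation}\label{eq:params}
\ell=\log\eps^{-1},\qquad \mu=\frac{\ell}{\log\ell},\qquad E=\ell\mu^d,\qquad T=\tau^{-1},\qquad\lambda=\log T .
\end{equation}
A step $\tau$ is \emph{admissible} if $T$ is an integer and $T\geq\ell$. This covers all the lattices in the main theorem of \cite{NWX}.

\subsection{Graph Neural Networks}

\subsubsection{Basics}

As in \cite{NWX}, the node set and the prediction set are
\[
V=[-5,5]^d\cap\tau\Z^d,\qquad \X=[-1,1]^d\cap\tau\Z^d ,
\]
and the input $\mathbf X\in\R^{d\times V}$ lists the coordinates of the nodes. Note that $\log|V|\asymp\lambda$. A \emph{signal} is a function $V\to\R$, and a \emph{filter} is a matrix in $\R^{V\times V}$ acting on signals. A \emph{filter bank} is a set of at most $|V|$ filters. It is chosen before the target function is known.

A ReLU GNN with $L$ layers computes
\begin{equation}\label{eq:gnn}
\begin{gathered}
\mathbf H_0=\mathbf X,\qquad
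\mathbf H_j=\mathbf{Filter}_j\big(\rho(\mathbf W^{(j)}\mathbf H_{j-1}+b^{(j)})\big)\quad(1\leq j<L),\\
\Psi=\mathbf W^{(L)}\mathbf H_{L-1}+b^{(L)}\in\R^{V}.
\end{gathered}
\end{equation}
The biases are the same at all nodes. The rows of $\mathbf H_j$ are called \emph{channels}. The operation $\mathbf{Filter}_j$ applies to each channel either the identity or a filter from the bank. Layer $j$ is a \emph{filter layer} if some channel is filtered. A ReLU NN is a network without filter layers. The \emph{number of weights} is the number of nonzero entries of all the $\mathbf W^{(j)}$ and $b^{(j)}$, whether or not they depend on the target.

Following \cite{NWX}, we regard the filters as part of the graph and do not count their entries as weights. The construction there also treats channels separately, since its filter contains quadrature coefficients that change from channel to channel.

\subsubsection{Choice of graph}

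Our main construction needs a single filter, the convolution $(\K_p)_{xy}=\mathcal K_p(x-y)$ with kernel
\begin{equation}\label{eq:kernel}
\mathcal K_p(z)=
\begin{cases}
\chi_{p\tau\Z^d}(z)&\text{if }\|z\|_\infty<1,\\
\exp(-\|z\|^2)&\text{if }\|z\|_\infty\geq1 .
\end{cases}
\end{equation}
It is a strided sum at short range and a Gaussian at long range. Thus $\K_p$ is the adjacency matrix of an undirected graph with loops and with edge weights in $[0,1]$. Its only parameter is the positive integer $p$.

\subsection{Bandlimited functions and finite differences}

Let $\B$ be the Hilbert space of real $f\in L^2(\R^d)$ whose Fourier transform is supported in $[-\sigma,\sigma]^d$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{equation}\label{eq:inversion}
f(x)=\frac1{(2\pi)^d}\int_{[-\sigma,\sigma]^d}\hat f(\omega)e^{i\omega\cdot x}\,d\omega,\qquad
\frac{\|\hat f\|_1}{(2\pi)^d}\leq\Big(\frac\sigma\pi\Big)^{d/2}\|f\|_2 .
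\end{equation}
Hence $f$ extends to an entire function with
\begin{equation}\label{eq:growth}
|f(z)|\leq(\sigma/\pi)^{d/2}e^{\sigma\|z\|_1}\|f\|_2,\qquad z\in\mathbb C^d .
\end{equation}

\begin{definition}
A signal $\Psi$ is \emph{$\eps$-accurate} for $f\in\B$ if $|f(x)-\Psi(x)|\leq\eps\|f\|_2$ for all $x\in\X$. We let $W^*(\eps,\tau,L)$ be the least $W$ such that, for some filter bank, every $f\in\B$ has an $\eps$-accurate ReLU GNN with at most $W$ weights and at most $L$ layers. We write $W^*(\eps,\tau)$ when the depth is unrestricted.
\end{definition}

For an array $(v_\alpha)$, let $\Delta^\beta v$ be its forward difference of order $\beta\in\N^d$ at the origin. It involves only the $v_\alpha$ with $\alpha\leq\beta$. We will use Newton's formula and the trivial bound
\begin{equation}\label{eq:newton}
v_\alpha=\sum_{\beta\leq\alpha}\binom{\alpha}{\beta}\Delta^\beta v,\qquad |\Delta^\beta v|\leq2^{|\beta|}\max_\alpha|v_\alpha| .
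\end{equation}

\section{Main results}\label{sec:results}

Our samples are taken on the equispaced simplex grids
\[
S_{k,h}=\{h\alpha:\alpha\in\N^d,\ |\alpha|\leq k\}\subset[0,1]^d,\qquad \frac1{2k}\leq h\leq\frac1k .
\]
If $k\leq T$, the choice $h=\tau\lfloor T/k\rfloor$ makes every sampling point a node of $\X$. The choice $h=1/k$ makes the grid independent of $\tau$.

The first theorem keeps the features of the network in \cite{NWX}: there is one filter layer, and the sampled values are weights.

\begin{theorem}[Three layers and the fewest samples]\label{thm:samp}
Let $\tau$ be admissible, $k=\lceil\mu(1+(\log\ell)^{-1/2})\rceil$ and $S=S_{k,h}$, so that $|S|=(1+o(1))\mu^d/d!$.
\begin{enumerate}
\item[(a)] There is a filter with which every $f\in\B$ has an $\eps$-accurate ReLU GNN with three layers, one of them a filter layer, and $O(\mu^d)$ weights. The weights of the output layer are the values $f(y)$, $y\in S$. The other weights depend only on $d$, $k$ and $h$.
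\item[(b)] Let $\mathcal A:\B\to\R^n$ be continuous and let $\mathcal D:\R^n\to\R^V$ be any map. If $\mathcal D(\mathcal A(f))$ is $\eps$-accurate for every $f\in\B$, then $n\geq(1-o(1))\mu^d/d!$.
\end{enumerate}
\end{theorem}

Part (b) applies to every fixed set of $n$ sampling points in $\R^d$. It also applies to every fixed architecture in which $n$ weights depend continuously on $f$ and the rest are constant. The next theorem gives lower bounds without any continuity assumption. The weights are arbitrary real numbers, and the architecture may depend on $f$.

\begin{theorem}[Lower bounds for GNNs and NNs]\label{thm:lower}
Let $\tau$ be admissible and fix any filter bank. Suppose that every $f\in\B$ has an $\eps$-accurate ReLU GNN with at most $W$ weights, $L$ layers and $F$ filter layers. Then either $W\gtrsim\mu^d$, or both
\begin{equation}\label{eq:lower}
W\min\{L,W\}\,\lambda\gtrsim E\qquad\text{and}\qquad W(W+F\lambda)\gtrsim E .
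\end{equation}
In particular, ReLU NNs need $W\gtrsim\sqrt E$ weights if $d\geq2$, and $W\gtrsim\mu$ weights if $d=1$.
\end{theorem}

Our central result is that the first bound in \eqref{eq:lower} is attained.

\begin{theorem}[Optimal generalization using GNNs]\label{thm:main}
Let $d\geq1$ and let $\tau$ be admissible.
\begin{enumerate}
\item[(a)] The optimal number of weights is
\[
W^*(\eps,\tau)\asymp1+\sqrt{\frac E\lambda}
=1+\Big(\frac{\log\eps^{-1}}{\log\log\eps^{-1}}\Big)^{d/2}\sqrt{\frac{\log\eps^{-1}}{\log\tau^{-1}}},
\]
and this order is attained with $O(1+\sqrt{E/\lambda})$ layers.
\item[(b)] There is $L_0=L_0(d)$ such that, for $\tau\leq\ell^{-2}$ and all $L\geq L_0$,
\[
W^*(\eps,\tau,L)\asymp\min\bigg\{\mu^d,\ 1+\sqrt{\frac E\lambda}+\frac{E}{L\lambda}\bigg\}.
\]
\end{enumerate}
Both upper bounds are attained with the single filter $\K_p$ of \eqref{eq:kernel}, for a $p$ independent of $f$. The networks are determined by the values of $f$ on the set $S$ of Theorem~\ref{thm:samp}.
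\end{theorem}

\subsection{Ramifications of the main results}

The following table lists the numbers of weights on three lattices, for $d\geq2$.
\begin{center}
\begin{tabular}{lccc}
\toprule
Lattice step & GNN of \cite{NWX} & Optimal GNN & Every ReLU NN\\
\midrule
$\tau\asymp1/\ell$ & $O(\ell^d)$ & $\Theta(\mu^{(d+1)/2})$ & $\Omega(\mu^{d/2}\sqrt\ell)$\\
$\tau\asymp\eps$ & $O(\ell^d)$ & $\Theta(\mu^{d/2})$ & $\Omega(\mu^{d/2}\sqrt\ell)$\\
$\tau\leq e^{-E}$ & $O(\ell^d)$ & $\Theta(1)$ & $\Omega(\mu^{d/2}\sqrt\ell)$\\
\bottomrule
\end{tabular}
\end{center}
The second row is the resolution at which the value at the nearest node predicts $f$ on the whole cube with error $C\eps\|f\|_2$. There the exponent $d$ of \cite{NWX} is halved. In general, for $d\geq2$, NNs need more weights than GNNs by a factor of order at least $\sqrt{\log|V|}$, until the size of the GNN has dropped to a constant. For $d=1$ the ratio is unbounded as soon as $\lambda/\log\ell\to\infty$.

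The second inequality in \eqref{eq:lower} shows that this gain requires repeated filtering. If $d\geq2$ and $\lambda\leq\sqrt E$, a GNN with a single filter layer is subject to the same lower bound $W\gtrsim\sqrt E$ as an NN. Likewise, Theorem~\ref{thm:samp}(b) shows that a fixed architecture with $o(\mu^d)$ weights cannot have weights that are continuous functions of the samples.

\subsection{Proof outline}

At accuracy $\eps$, a function in the unit ball of $\B$ is described on the cube by about $\mu^d$ coefficients of about $\ell$ bits each, so by about $E$ bits in total. We take these to be the coefficients of a sum of Gaussians centered at nodes of $[2,3)^d$. If each coefficient can be placed at its node, then one application of $\K_p$ evaluates the sum everywhere on $\X$.

Within $[2,3)^d$, the same filter sums a signal over residue classes modulo $p$. Number the nodes of a class by $\iota=1,\dots,N$. If all of them hold the numbers $z\in[0,N]$ and $v$, then
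\begin{equation}\label{eq:idea}
\sum_{\iota=1}^N v\,\chi_{\{\iota\leq z\}}=\lfloor z\rfloor\,v .
\end{equation}
Each class can therefore round and multiply exactly, and can read $\log N\asymp\lambda$ bits of a stored number in $O(1)$ layers. Since weights are shared, this costs $O(1)$ weights for all classes together. With $W$ stored numbers and $L$ layers we read about $WL\lambda$ bits at a cost of $O(W+L)$ weights. Setting $WL\lambda\asymp E$ gives the rates of Theorem~\ref{thm:main}.

When $\lambda$ is much larger than $\ell$, one digit $Z$ contains many coefficients, and there are not enough layers to separate them one at a time. We then give the same digit to many classes. Each class multiplies $Z$ by its own value of the Gaussian and keeps the fractional part. Lemma~\ref{lem:winding} shows that all these fractional parts can be prescribed, with only a constant factor lost in the length of $Z$.

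\section{Proof of Theorem~\ref{thm:samp}}\label{sec:pfsamp}

For a polynomial $P$, let $\|P\|_{\mathrm c}$ be the sum of the absolute values of its coefficients. This norm is submultiplicative and bounds $|P|$ on $[-1,1]^d$.

\begin{lemma}\label{lem:interp}
For every $v:S_{k,h}\to\R$ there is a unique polynomial $Iv$ of total degree at most $k$ that agrees with $v$ on $S_{k,h}$. It satisfies $\|Iv\|_{\mathrm c}\leq e^{6dk}\|v\|_\infty$.
\end{lemma}

\begin{proof}
Put $v_\alpha=v(h\alpha)$ and
\[
Iv(x)=\sum_{|\beta|\leq k}\Delta^\beta v\prod_{i=1}^d\binom{x_i/h}{\beta_i}.
\]
This polynomial interpolates $v$ by \eqref{eq:newton}, and uniqueness follows by comparing dimensions. For $b\leq k$, the polynomial $\binom{t/h}{b}$ has norm at most $(h^{-1}+k)^b/b!\leq(3k)^b/b!$. Hence $\|Iv\|_{\mathrm c}\leq\|v\|_\infty\sum_\beta\prod_i(6k)^{\beta_i}/\beta_i!\leq e^{6dk}\|v\|_\infty$.
\end{proof}

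\begin{proposition}\label{prop:two}
Let $k\geq\max\{1,\sigma\}$ and $1/(2k)\leq h\leq1/k$.
\begin{enumerate}
\item[(a)] Every $f\in\B$ satisfies $|f-If|\leq e^{Ck}k^{-k}\|f\|_2$ on $[-1,1]^d$.
\item[(b)] There is a linear map $v\mapsto f_v$ from $\R^{S_{k,h}}$ to $\B$ such that $f_v=v$ on $S_{k,h}$ and $\|f_v\|_2\leq e^{Ck}k^k\|v\|_\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $P$ be the Taylor polynomial of $f$ of degree $k$ at the origin. Expanding the exponential in \eqref{eq:inversion} gives
\[
|f-P|\leq\Big(\frac\sigma\pi\Big)^{d/2}\frac{(d\sigma)^{k+1}}{(k+1)!}\|f\|_2\quad\text{on }[-1,1]^d .
\]
Since $f-If=(f-P)-I(f-P)$, the claim follows from Lemma~\ref{lem:interp} and $k!\geq(k/e)^k$.

(b) Let $A=(k+1)/\sigma\geq1$ and $\varphi(t)=\big(\sin(t/A)/(t/A)\big)^{k+1}$. The Fourier transform of $\varphi$ is supported in $[-\sigma,\sigma]$. From $|\varphi(t)|\leq\min\{1,(A/|t|)^{k+1}\}$ we get $\|t^a\varphi\|_2\leq2A^{a+1/2}$ for $0\leq a\leq k$. Multiplication by $t^a$ does not enlarge the Fourier support. So, with $\Phi(x)=\prod_i\varphi(x_i)$, every real polynomial $P$ of total degree at most $k$ satisfies
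\[
P\Phi\in\B,\qquad\|P\Phi\|_2\leq2^dA^{k+d/2}\|P\|_{\mathrm c}\leq e^{Ck}k^k\|P\|_{\mathrm c}.
\]
On $[0,1]^d$ we have $\Phi\geq2^{-d(k+1)}$. By Lemma~\ref{lem:interp}, $f_v=\Phi\cdot I(v/\Phi)$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samp}]
(a) For the stated $k$,
\[
k(\log k-C)\geq\ell\Big(1+\frac1{\sqrt{\log\ell}}\Big)\Big(1-\frac{\log\log\ell+C}{\log\ell}\Big)\geq\ell+\log2 .
\]
Proposition~\ref{prop:two}(a) therefore gives
\begin{equation}\label{eq:samperr}
|f-If|\leq\tfrac12\eps\|f\|_2\quad\text{on }[-1,1]^d .
\end{equation}
Write $If=\sum_{y\in S}f(y)P_y$, where the Lagrange polynomials $P_y$ do not depend on $f$.

The first layer computes $\rho(\pm(x_i-ah))$ for $1\leq i\leq d$ and $0\leq a\leq k$. From these, the second layer computes
\[
\phi_y(x)=\rho\big(1-2h^{-1}\|x-y\|_1\big),\qquad y\in S,
\]
with $2d+1$ weights for each $y$. No two of the $\phi_y$ are nonzero at the same point. Each is nonzero at some node, because $d\tau<h$. Hence the filter
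\[
\K_{xx'}=\sum_{y\in S}\frac{P_y(x)\phi_y(x')}{\sum_{z\in V}\phi_y(z)^2}
\]
maps $\phi_y$ to $P_y$. We apply it to all channels of the second layer. The output layer with weights $f(y)$ then returns $If$. The number of weights is $O(k+|S|)=O(\mu^d)$.

(b) Now take $k=\lfloor\mu(1-(\log\ell)^{-1/2})\rfloor$ and $h=\tau\lfloor T/k\rfloor$. Then $S_{k,h}\subset\X$, $|S_{k,h}|=(1-o(1))\mu^d/d!$, and $e^{Ck}k^k\leq1/(2\eps)$. Suppose $n<|S_{k,h}|$. By the Borsuk--Ulam theorem there is $v$ with $\|v\|_\infty=1$ and $\mathcal A(f_v)=\mathcal A(-f_v)$. One signal is then $\eps$-accurate for both $f_v$ and $-f_v$. This gives $2=2\|v\|_\infty\leq2\eps\|f_v\|_2\leq1$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:pflower}

We use Warren's bound in the following form \cite{War,GJ}: $s\geq1$ real polynomials of degree at most $D\geq1$ in at most $W$ variables take at most
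\begin{equation}\label{eq:warren}
(8eDs)^W
\end{equation}
sign vectors in $\{-1,0,1\}^s$. (The bound in \cite{GJ} is $(8eDs/W)^W$ for $s\geq W$. For $s<W$, \eqref{eq:warren} is trivial.)

\paragraph{A family of targets.}
Let $k=\lfloor\mu/2\rfloor$, $h=\tau\lfloor T/k\rfloor$, $S'=S_{k,h}\subset\X$ and $n=|S'|\asymp\mu^d$. Clearly $W\geq1$. We assume $W\leq n/2$ and prove \eqref{eq:lower}. Put $Q=\lfloor e^{\ell/4}\rfloor$. Since $e^{Ck}k^k\leq e^{2\ell/3}$, Proposition~\ref{prop:two}(b) gives, for every $v\in[Q]^{S'}$, a function in $\B$ that equals $3\eps v$ on $S'$ and has norm at most $3e^{-\ell/12}\leq1$. If $\Psi$ is $\eps$-accurate for this function, then the signs of
\begin{equation}\label{eq:tests}
\Psi(y)-3\eps(i+\tfrac12),\qquad y\in S',\ i\in[Q],
\end{equation}
determine $v$. Our networks must therefore produce at least $Q^n$ sign vectors in \eqref{eq:tests}.

\paragraph{Counting architectures.}
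A hidden channel whose incoming weights and bias all vanish is identically zero. We delete such channels repeatedly. If a hidden layer becomes empty, we delete it and all earlier hidden layers, and connect the next layer to the input by the zero matrix. The output is unchanged. We may thus assume that there are at most $W$ hidden channels and at most $L'=\min\{L,W+1\}$ layers.

An architecture specifies the widths, the positions of the nonzero weights, and the filter used on each channel. There are at most $2^W$ sequences of widths and $(W+d+2)^{2W}$ choices of positions. There are at most $(|V|+1)^W$ choices of filters, and just one if $F=0$. As $\log W\lesssim\log\ell\leq\lambda$, the logarithm of the number of architectures is
\begin{equation}\label{eq:arch}
O\big(W\log\ell+W\lambda\min\{F,1\}\big).
\end{equation}

\paragraph{Counting activation patterns.}
Fix an architecture and regard its weights as variables. We partition the weight space into cells on which each $\Psi(y)$, $y\in S'$, is a polynomial of degree at most $L'$.

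Call a run of consecutive hidden layers a \emph{block} if none of its layers, except possibly the last, is a filter layer. Consider a block with $U$ channels, and a cell on which every entry of the input to the block is a polynomial of degree at most the number of preceding layers. Choose a node, and declare each of the $U$ activations at that node to be either the identity or zero. All pre-activations of the block at that node then become polynomials. Over all choices we obtain at most $|V|U2^U$ polynomials of degree at most $L'$. Their signs determine the true activation pattern at every node, one layer after another. Filters are fixed linear maps, so the output of the block is polynomial once these signs are fixed. The degree grows by at most one per layer.

By \eqref{eq:warren}, the cell splits into at most $(8eL'|V|U2^U)^W$ parts. If the block has only one layer, the factor $2^U$ is not needed. If the block is the last one and has no filter layer, only the nodes of $S'$ matter, and $|V|$ can be replaced by $n$.

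Taking each hidden layer as a block bounds the logarithm of the number of cells by $O(WL'\lambda)$. Alternatively, cut only after the filter layers. This gives at most $F$ blocks that end in a filter layer, followed by at most one block without filters. Their channel counts add up to at most $W$, so the logarithm of the number of cells is $O(W(W+F\lambda+\log\ell))$.

\paragraph{Conclusion.}
On each cell, the $nQ$ polynomials \eqref{eq:tests} take at most $(8eL'nQ)^W$ sign vectors. Together with \eqref{eq:arch}, this gives
\[
(n-W)\log Q\lesssim W\min\{L'\lambda,\ W+F\lambda+\log\ell\}.
\]
The left side is of order $E$. Since $L'\leq2\min\{L,W\}$ and $W\log\ell\leq n\log\ell=o(E)$, we obtain \eqref{eq:lower}. For $F=0$ it follows that $W\gtrsim\min\{\mu^d,\sqrt E\}$. This minimum equals $\sqrt E$ for $d\geq2$ and $\mu$ for $d=1$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

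The upper bounds come from the following proposition, in which $w^d$ is the number of stored real numbers.

\begin{proposition}\label{prop:main}
There is $C_*=C_*(d)$ with the following property. Let $\tau$ be admissible and let $w$ be an integer with $1\leq w\leq\min\{\mu,T^{4/5}\}$. Then there is $p$ such that every $f\in\B$ with $\|f\|_2\leq1$ is approximated on $\X$ within $\eps/2$ by a ReLU GNN with filter $\K_p$ that has
\[
\text{at most }\ C_*\Big(1+\frac{E}{\lambda w^d}\Big)\ \text{ layers}\qquad\text{and}\qquad O\Big(w^d+\frac{E}{\lambda w^d}\Big)\ \text{ weights}.
\]
\end{proposition}

We prepare the tools in \S\ref{sec:gauss} and \S\ref{sec:arith}, prove the proposition in \S\ref{sec:construct}, and deduce the theorem in \S\ref{sec:conclude}.

\subsection{Two facts about Gaussians}\label{sec:gauss}

Write $\mathbf 2=(2,\dots,2)\in\R^d$, and set
\[
\delta=e^{-11d\ell},\qquad\eta=e^{-18d\ell}.
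\]
The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:gauss}
Let $m$ be an integer with $3\mu\leq m\leq4\mu$, let $1/(4m^2)\leq\kappa\leq1/(2m)$, and put $y_\alpha=\mathbf 2+\kappa\alpha$ for $\alpha\in[m]^d$. For every $f\in\B$ with $\|f\|_2\leq1$ there are real numbers $c_\alpha$ with $|c_\alpha|\leq e^{9d\ell}$ such that
\[
\Big|f(x)-\sum_{\alpha\in[m]^d}c_\alpha e^{-\|x-y_\alpha\|^2}\Big|\leq\frac\eps4,\qquad x\in[-1,1]^d .
\]
\end{lemma}

\begin{lemma}\label{lem:winding}
Let $r$ be an integer with $1\leq r\leq\mu$. For $a\in[r]^d$ put
\[
\zeta_a=\Big(\tfrac52+\eta^{r^{i-1}}a_i\Big)_{i=1}^d,\qquad G_a=\eta\,e^{-\|\zeta_a\|^2}.
\]
For any real numbers $\theta_a$, $a\in[r]^d$, there is an integer $Z$ with $0\leq Z\leq\eta^{-2r^d}$ such that $\dist(ZG_a-\theta_a,\Z)\leq\delta/2$ for all $a\in[r]^d$.
\end{lemma}

\subsection{Arithmetic on the graph}\label{sec:arith}

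We describe our networks as programs. A program starts from the coordinate signals $x_1,\dots,x_d$ and keeps $O(1)$ signals in memory at any time. Each step forms one new signal, which is one of the following:
\begin{enumerate}
\item[(i)] an affine combination of stored signals;
\item[(ii)] the indicator $\chi_{\{v\geq0\}}$, for a stored signal $v$;
\item[(iii)] the product $\chi v$ of two stored signals, where $\chi$ takes values in $\{0,1\}$;
\item[(iv)] the filtered signal $\K_pv$;
\item[(v)] a \emph{lookup of size $J$}, that is, a signal equal to a prescribed real number $\omega_i$ wherever $v=i$, for each $i\in[J]$.
\end{enumerate}

\begin{lemma}\label{lem:program}
The result of a program with $n$ steps, one of which is a lookup of size $J$ and the rest of types (i)--(iv), is computed exactly by a ReLU GNN with filter $\K_p$, $n+1$ layers and $O(n+J)$ weights.
\end{lemma}

\begin{proof}
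We use one hidden layer per step, and maintain that each stored signal is an affine combination of the current channels. A signal $v$ is kept in memory through the unfiltered channels $\rho(v)$ and $\rho(-v)$. Step (i) needs nothing more. Since $V$ is finite, for a sufficiently large constant $A$ we have on all of $V$
\[
\chi_{\{v\geq0\}}=\rho(Av+1)-\rho(Av),\qquad
\chi v=\rho\big(v-A(1-\chi)\big)-\rho\big(-v-A(1-\chi)\big).
\]
Step (iv) is $\K_p\rho(v)-\K_p\rho(-v)$. Step (v) is piecewise linear interpolation, $\omega_0+\sum_{i=0}^{J-2}a_i\rho(v-i)$ with suitable $a_i$. Thus one hidden layer has width $O(J)$, and all other layers have width $O(1)$.
\end{proof}

By (i)--(iii), the indicator of a set defined by $O(1)$ affine equations and inequalities in the stored signals, strict or not, takes $O(1)$ steps.

Let $p\leq T$, $q=\lfloor T/p\rfloor$ and $N=q^d$. Put $u=T(x-\mathbf 2)$ and define
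\[
Y=\{x\in V:u\in[pq]^d\}\subset[2,3)^d,\qquad Y_j=\{x\in Y:u\equiv j \bmod p\},\quad j\in[p]^d .
\]
Each \emph{class} $Y_j$ has $N$ nodes. The operation $\Sigma v=\K_p(\chi_Yv)$ takes $O(1)$ steps. Two points of $Y$ are at $\|\cdot\|_\infty$-distance less than $1$, whereas $Y$ and $\X$ are at distance at least $1$. So \eqref{eq:kernel} gives
\begin{equation}\label{eq:sigma}
\Sigma v(x)=\sum_{y\in Y_j}v(y)\quad(x\in Y_j),\qquad\quad
\Sigma v(x)=\sum_{y\in Y}v(y)e^{-\|x-y\|^2}\quad(x\in\X).
\end{equation}
We call a signal a \emph{register} if it is constant on each class. Its values outside $Y$ will play no role. Each of the following operations takes $O(1)$ steps.

\paragraph{Indexing.}
The class $Y_j$ contains exactly one node with $u\in[p]^d$, and $u=j$ at that node. Hence $\Sigma(u_i\chi_{\{u\in[0,p-1]^d\}})$ is the register with value $j_i$ on $Y_j$. We denote it by $j_i$ as well. The signal
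\[
\iota=1+\sum_{i=1}^dq^{i-1}\,\frac{u_i-j_i}{p}
\]
maps each class bijectively onto $\{1,\dots,N\}$.

\paragraph{Rounding and multiplying.}
If $z$ and $v$ are registers and $0\leq z\leq N$ on $Y$, then by \eqref{eq:idea}
\begin{equation}\label{eq:floor}
\Sigma\big(v\,\chi_{\{\iota\leq z\}}\big)=\lfloor z\rfloor\,v\quad\text{on }Y.
\end{equation}

\paragraph{Reading a digit.}
Suppose a register $z$ holds a finite expansion $\sum_{i\geq1}Z_iN^{-i}$, whose digits $Z_i\in[N]$ may depend on the class. We obtain $Z_1=\lfloor Nz\rfloor$ from \eqref{eq:floor} with $v=1$. We then replace $z$ by $Nz-Z_1$, which holds the remaining digits.

\subsection{Proof of Proposition~\ref{prop:main}}\label{sec:construct}

\paragraph{Parameters.}
Call the lattice \emph{coarse} if $\lambda<360d\ell$, and \emph{fine} otherwise. Set
\[
r=1\quad\text{(coarse)},\qquad
r=\Big\lfloor\min\Big\{\frac\mu w,\Big(\frac{\lambda}{360d\ell}\Big)^{1/d}\Big\}\Big\rfloor\geq1\quad\text{(fine)},
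\]
and let $p=wr$, $t=\lceil3\mu/p\rceil$ and $m=pt$. Then $p\leq\mu$ and $3\mu\leq m\leq4\mu$. We also have $p\leq T^{4/5}$, by hypothesis in the coarse case and because $T\geq e^{360\ell}$ in the fine case. Consequently
\begin{equation}\label{eq:N}
p\tau\leq T^{-1/5},\qquad N\geq q\geq T^{1/6}.
\end{equation}

Let $s$ be the largest integer with $s\equiv1\bmod p$ and $s\leq T/(2m)$. Since $T\geq\ell\geq2m$, we have $s\geq1$. By maximality, $T/(2m)<s+p\leq2ms$. So $\kappa=s\tau$ satisfies the hypothesis of Lemma~\ref{lem:gauss}. The center $y_\alpha$ is the node with $u=s\alpha$, and it lies in $Y$ because $s\alpha_i<T/2\leq T-p<pq$. Write $\alpha\in[m]^d$ uniquely as
\[
\alpha=j+p\nu,\qquad j\in[p]^d,\ \nu\in[t]^d .
\]
As $s\equiv1\bmod p$, the center $y_{j+p\nu}$ belongs to $Y_j$.

Take $c_\alpha$ from Lemma~\ref{lem:gauss} and write
\[
c_\alpha=4e^{9d\ell}\big(\theta_\alpha-\tfrac12\big),\qquad\theta_\alpha\in[\tfrac14,\tfrac34].
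\]

\paragraph{The main loop.}
The program runs through $\nu\in[t]^d$ in a fixed order. We show below how to produce, in round $\nu$, a register $\tilde\theta$ whose value on each $Y_j$ is within $\delta$ of $\theta_{j+p\nu}$. The program then updates a signal $v$, initially zero, by
\[
v\leftarrow v+4e^{9d\ell}\big(\tilde\theta-\tfrac12\big)\chi_{\{u=s(j+p\nu)\}} .
\]
This takes $O(1)$ steps, since $u$ and $j$ are stored and $\nu$ is a constant. On $Y_j$, the indicator selects precisely the node $y_{j+p\nu}$.

After the last round, $v$ vanishes on $Y$ away from the centers, and $|v(y_\alpha)-c_\alpha|\leq4e^{9d\ell}\delta=4e^{-2d\ell}$. The output is $\Psi=\Sigma v$. By \eqref{eq:sigma} and Lemma~\ref{lem:gauss},
\[
|f(x)-\Psi(x)|\leq\frac\eps4+4m^de^{-2d\ell}\leq\frac\eps2,\qquad x\in\X .
\]
By Lemma~\ref{lem:program}, it remains to supply the registers $\tilde\theta$ with one lookup of size $w^d$, in such a way that the whole program has $O(1+E/(\lambda w^d))$ steps.

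\paragraph{Coarse lattices: several digits per coefficient.}
Here $p=w$. Let $D=\lceil\log\delta^{-1}/\log N\rceil$. By \eqref{eq:N} and $\lambda<360d\ell$, we have $D\lesssim\ell/\lambda$. The first $D$ digits of $\theta_\alpha$ in base $N$ determine it within $\delta$. For each $j\in[p]^d$, concatenate these strings for the numbers $\theta_{j+p\nu}$, in the order of the rounds. Let $\omega_j\in[0,1)$ be the number with the resulting finite expansion.

A lookup of size $w^d$, applied to $\sum_ij_iw^{i-1}$, gives the register with value $\omega_j$ on $Y_j$. In each round we read $D$ digits from it, one at a time, and accumulate $\tilde\theta=\sum_{i=1}^DZ_iN^{-i}$. Since $t\leq4\mu/w$, the total number of steps is
\[
O(1+t^dD)=O\Big(1+\frac{\mu^d\ell}{w^d\lambda}\Big),
\]
as required.

\paragraph{Fine lattices: several coefficients per digit.}
Write $j=rg+a$ with $g\in[w]^d$ and $a\in[r]^d$. Since $p\leq\mu\leq N$, the registers $g_i=\lfloor j_i/r\rfloor$ and $a_i=j_i-rg_i$ are available from \eqref{eq:floor}.

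We first compute a register close to the number $G_a$ of Lemma~\ref{lem:winding}. The signal $\Gamma=\K_p\chi_{\{x=0\}}$ equals $e^{-\|x\|^2}$ on $Y$. The class $Y_j$ is a product of $d$ arithmetic progressions of step $p\tau$, each starting below $2+p\tau$ and ending above $3-2p\tau$. The point $\zeta_a$ lies in $[2.5,2.6]^d$ and is an affine function of the registers $a_i$. Hence exactly one node of $Y_j$ lies in the box $\zeta_a+[0,p\tau)^d$, and
\[
\tilde G=\eta\,\Sigma\big(\Gamma\,\chi_{\{x-\zeta_a\in[0,p\tau)^d\}}\big)
\]
is a register computed in $O(1)$ steps. The first partial derivatives of $e^{-\|x\|^2}$ are bounded by $1$. Therefore
\begin{equation}\label{eq:Gtilde}
0\leq\tilde G\leq1,\qquad|\tilde G-G_a|\leq dp\tau\leq dT^{-1/5}\quad\text{on }Y_{rg+a}.
\end{equation}

For each $g\in[w]^d$ and $\nu\in[t]^d$, apply Lemma~\ref{lem:winding} to the numbers $\theta_{rg+a+p\nu}$, $a\in[r]^d$. By the choice of $r$, the resulting integer satisfies
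\[
0\leq Z_{g,\nu}\leq e^{36d\ell r^d}\leq T^{1/10}<N .
\]
It is thus a single digit in base $N$. Let $\omega_g\in[0,1)$ have the digits $Z_{g,\nu}$, in the order of the rounds. A lookup of size $w^d$, applied to $\sum_ig_iw^{i-1}$, gives the register with value $\omega_g$ on every class $Y_{rg+a}$.

In round $\nu$ we read one digit $Z$. We form $Z\tilde G\in[0,N]$ by \eqref{eq:floor}, and use \eqref{eq:floor} once more to obtain
\[
\tilde\theta=Z\tilde G-\lfloor Z\tilde G\rfloor .
\]
On $Y_{rg+a}$, \eqref{eq:Gtilde} gives $|Z\tilde G-ZG_a|\leq dT^{-1/10}\leq de^{-36d\ell}\leq\delta/2$. So $\tilde\theta$ is within $\delta$ of $\theta_{j+p\nu}$ modulo $1$. Since $\theta_{j+p\nu}\in[\frac14,\frac34]$ and $\delta<\frac14$, it follows that $|\tilde\theta-\theta_{j+p\nu}|\leq\delta$.

Each round takes $O(1)$ steps. As $r$ is at least half of the minimum that defines it, the number of rounds is
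\[
t^d\leq\Big(\frac{4\mu}{wr}\Big)^d\lesssim1+\frac{\mu^d\ell}{w^d\lambda}.
\]
This proves Proposition~\ref{prop:main}. \qed

\subsection{Completion of the proof}\label{sec:conclude}

\paragraph{Lower bounds.}
Since $\lambda\geq\log\ell$, we have
\begin{equation}\label{eq:Elambda}
E/\lambda\leq\mu^{d+1}\leq\mu^{2d}.
\end{equation}
The lower bounds in (a) and (b) now follow from Theorem~\ref{thm:lower} and $W\geq1$.

\paragraph{Reduction to the unit ball, using only samples.}
By \eqref{eq:growth}, the functions in $\B$ that vanish on $S$ form a closed subspace. Let $\tilde f$ be the projection of $f$ onto its orthogonal complement. Then $\tilde f$ is determined by $f|_S$, and both $\tilde f$ and $f-\tilde f$ have norm at most $\|f\|_2$. As $f-\tilde f$ vanishes on $S$, \eqref{eq:samperr} gives $|f-\tilde f|\leq\frac12\eps\|f\|_2$ on the cube. If $\tilde f=0$, we use the zero network. Otherwise we approximate $\tilde f/\|\tilde f\|_2$ within $\eps/2$ and multiply the output layer by $\|\tilde f\|_2$. It therefore suffices to approximate functions of norm at most $1$ within $\eps/2$.

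\paragraph{A shallow network.}
Three layers and $O(\mu^d)$ weights always suffice with the filter $\K_1$. Indeed, apply Lemma~\ref{lem:gauss} with $m=\lceil3\mu\rceil$ and $\kappa=\tau\lfloor T/(2m)\rfloor$, so that the centers are nodes. Two layers compute the signals $\rho(1-T\|x-y_\alpha\|_1)$, which are the indicators of the centers. The filter turns them into the Gaussians $e^{-\|x-y_\alpha\|^2}$ on $\X$. The output weights are the $c_\alpha$.

\paragraph{Upper bound in (a).}
Let $w=\max\{1,\lfloor(E/\lambda)^{1/(2d)}\rfloor\}$, so that $w^d\asymp1+\sqrt{E/\lambda}$. By \eqref{eq:Elambda}, $w\leq\mu^{(d+1)/(2d)}\leq\mu$. If $d\geq2$, then $w\leq\mu^{3/4}\leq T^{4/5}$. If $d=1$ and $T\geq\ell^2$, then again $w\leq T^{4/5}$. In both cases Proposition~\ref{prop:main} gives $O(1+\sqrt{E/\lambda})$ weights and layers. If $d=1$ and $T<\ell^2$, then $\sqrt{E/\lambda}\geq\mu/\sqrt2$, and the shallow network suffices.

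\paragraph{Upper bound in (b).}
Let $L\geq L_0=\max\{3,2C_*\}$, and put
\[
P=1+\sqrt{\frac E\lambda}+\frac{2C_*E}{L\lambda},\qquad w=\lceil P^{1/d}\rceil .
\]
If $w>\mu$, then $P\gtrsim\mu^d$, and the shallow network suffices. If $w\leq\mu$, then $P\leq\mu^d$, and $w\leq T^{4/5}$ because $T\geq\ell^2$. Proposition~\ref{prop:main} gives a network with at most $C_*+L/2\leq L$ layers and $O(P+E/(\lambda P))=O(P)$ weights. \qed

\section{Discussion}\label{sec:disc}

The number of weights a ReLU GNN needs for bandlimited functions depends on two quantities: the number $E$ of bits that describe the target, and the logarithm of the number of nodes. A larger graph lets each layer read more bits from each weight. An NN cannot do this, and that is the source of the separation.

The advantage concerns the number of real parameters, which is the measure used in \cite{NWX}. It is not a saving in bits or in running time. The networks of Theorem~\ref{thm:main} have large weights of high precision, depend on $\tau$, and are evaluated at every node of a graph with long edges. All our constructions assume exact samples. For weights that depend continuously on the target, Theorem~\ref{thm:samp} already gives the optimal count. We have not determined the depth trade-off for $\ell^{-2}<\tau\leq\ell^{-1}$, or the optimal size when filters may only connect nearest neighbors.

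\appendix

\section{Proof of Lemma~\ref{lem:gauss}}

Put $\xi_i=(e^{2\kappa x_i}-1)/(2\kappa)$. For $|x_i|\leq1$ we have $|\xi_i|\leq2$, because $2\kappa\leq1$. The inverse substitution is
\[
x_i=\psi(\xi_i),\qquad\psi(z)=\frac{\log(1+2\kappa z)}{2\kappa}.
\]
For complex $|z|\leq\sqrt m$ we have $|2\kappa z|\leq m^{-1/2}\leq\frac12$. So $\psi$ is holomorphic near this disc, and $|\psi(z)|\leq2\sqrt m$ on it. By \eqref{eq:growth}, the function
\[
g(\xi)=f\big(\psi(\xi_1),\dots,\psi(\xi_d)\big)\exp\Big(\sum_{i=1}^d(\psi(\xi_i)-2)^2\Big)
\]
is bounded by $e^{Cm}$ on the polydisc of radius $\sqrt m$. Its Taylor coefficients $g_\beta$ are real, and Cauchy's estimate gives $|g_\beta|\leq e^{Cm}m^{-|\beta|/2}$.

For $x\in[-1,1]^d$ we have $f(x)=e^{-\|x-\mathbf 2\|^2}g(\xi)$, and hence
\[
\Big|f(x)-e^{-\|x-\mathbf 2\|^2}\sum_{\beta\in[m]^d}g_\beta\xi^\beta\Big|
\leq e^{Cm}\sum_{\beta\in\N^d\setminus[m]^d}\Big(\frac2{\sqrt m}\Big)^{|\beta|}
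\leq d2^de^{Cm}\Big(\frac2{\sqrt m}\Big)^m .
\]
This is at most $\eps/4$, because $\frac12m\log m\geq(\frac32-o(1))\ell$ and $m=o(\ell)$.

For $\beta\in[m]^d$, the monomial $\xi^\beta$ is a linear combination of the functions $e^{2\kappa\alpha\cdot x}$, $\alpha\leq\beta$. The absolute values of the coefficients add up to $\kappa^{-|\beta|}\leq(4m^2)^{dm}$. Moreover,
\[
e^{-\|x-\mathbf 2\|^2}e^{2\kappa\alpha\cdot x}=e^{4\kappa|\alpha|+\kappa^2\|\alpha\|^2}\,e^{-\|x-y_\alpha\|^2},
\]
and the first factor on the right is at most $e^{3d}$, since $\kappa\alpha_i\leq\frac12$. The approximant therefore has the required form, with
\[
|c_\alpha|\leq e^{3d}m^de^{Cm}(4m^2)^{dm}\leq e^{8d\ell+o(\ell)}\leq e^{9d\ell}.
\]
Here we used $m\log m\leq4\ell$. \qed

\section{Proof of Lemma~\ref{lem:winding}}

We show that the finite differences of $(G_a)$ have widely separated sizes. Their multiples can then be adjusted modulo $1$ one at a time.

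Let $\gamma(t)=e^{-t^2}$. Then $\gamma^{(b)}(\frac52)=(-1)^bH_be^{-25/4}$, where $H_b$ is the value of the $b$th Hermite polynomial at $\frac52$. These values satisfy
\[
H_0=1,\qquad H_1=5,\qquad H_{b+1}=5H_b-2bH_{b-1}.
\]
Every $H_b$ is an odd integer, so $|\gamma^{(b)}(\frac52)|\geq e^{-25/4}$. Cauchy's estimate on circles of radius $1$ gives $|\gamma^{(b)}(t)|\leq e\,b!\leq e^{\ell+1}$ for all real $t$ and all $b\leq r$, since $r!\leq\mu^\mu\leq e^\ell$. As $r\eta e^{\ell+1}=o(1)$, it follows that
\begin{equation}\label{eq:deriv}
e^{-7}\leq|\gamma^{(b)}(t)|\leq e^{\ell+1},\qquad b\in[r],\quad\tfrac52\leq t\leq\tfrac52+r\eta .
\end{equation}

The array $G$ is a product of one-dimensional arrays. By the mean value theorem for finite differences, for each $\beta\in[r]^d$ there are $t_i\in[\frac52,\frac52+r\eta]$ such that
\[
\Delta^\beta G=\eta^{\,n(\beta)}\prod_{i=1}^d\gamma^{(\beta_i)}(t_i),\qquad n(\beta)=1+\sum_{i=1}^d\beta_ir^{i-1}.
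\]
The map $\beta\mapsto n(\beta)$ is a bijection from $[r]^d$ onto $\{1,\dots,R\}$, where $R=r^d$. Write $A_{n(\beta)}=\Delta^\beta G$ and $B_{n(\beta)}=\Delta^\beta\theta$. With $\Lambda=e^{2d\ell}$, \eqref{eq:deriv} yields
\[
\Lambda^{-1}\eta^n\leq|A_n|\leq\Lambda\eta^n,\qquad1\leq n\leq R .
\]

Choose real numbers $z_R,z_{R-1},\dots,z_1$, in this order, such that
\[
0\leq z_n<|A_n|^{-1},\qquad(z_n+\dots+z_R)A_n\equiv B_n\pmod1 .
\]
This is possible because $z_nA_n$ ranges over all residues modulo $1$. Let $Z=\lfloor z_1+\dots+z_R\rfloor$. Then $0\leq Z\leq2\Lambda\eta^{-R}\leq\eta^{-2R}$, and
\[
\dist(ZA_n-B_n,\Z)\leq|A_n|\Big(1+\sum_{i<n}z_i\Big)\leq\Lambda\eta^n\cdot2\Lambda\eta^{-(n-1)}=2\Lambda^2\eta .
\]
By \eqref{eq:newton}, $ZG_a-\theta_a$ is a combination of the numbers $ZA_n-B_n$ with nonnegative integer coefficients, whose sum is $2^{|a|}\leq2^{dr}\leq\Lambda$. Therefore
\[
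\dist(ZG_a-\theta_a,\Z)\leq2\Lambda^3\eta=2e^{-12d\ell}\leq\delta/2
\]
for every $a\in[r]^d$. \qed

\end{document}
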